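# Feature Selection for the $k$-means Clustering Problem with $O(k/\epsilon)$ Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized polynomial-time algorithm that selects and rescales $O(k/\epsilon)$ features of an arbitrary dataset. With probability at least $0.99$, for every $\gamma\ge1$, every $\gamma$-approximate $k$-means partition of the reduced data is a $(1+(1+\epsilon)\gamma)$-approximate partition of the original data. Boutsidis, Mahoney and Drineas stated this guarantee with $\Theta(k\log(k/\epsilon)/\epsilon^2)$ features, and the best subsequent bound that we know of is $O(k/\epsilon^2)$. More generally, for $0<\epsilon\le\beta\le1$, we obtain the ratio $\beta+(1+\epsilon)\gamma$ with $O(k/(\epsilon\beta))$ features, and we prove a matching lower bound.

## 1 Introduction

The $k$-means objective is a standard way to judge a partition of points in Euclidean space: each point pays its squared distance to the centroid of its cluster. When the points have many coordinates, one would like to cluster them using only a few. *Feature selection* keeps some of the original coordinates, possibly rescaled, so the reduced data remain interpretable. *Feature extraction* may form arbitrary combinations of the coordinates.

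Boutsidis, Mahoney and Drineas [5] began the study of feature selection with guarantees for this objective. Their main theorem states that, after $\Theta(k\log(k/\epsilon)/\epsilon^2)$ features have been selected, any $\gamma$-approximation algorithm yields a $(1+(1+\epsilon)\gamma)$-approximate partition. Cohen, Elder, Musco, Musco and Persu [9] reduced the number of features to $O(k/\epsilon^2)$ and removed the additive $1$. Both arguments preserve the length of every vector in a $k$-dimensional subspace, which is where the factor $1/\epsilon^2$ enters.

We show that the guarantee of [5] needs only $O(k/\epsilon)$ features, and that this is optimal. In terms of the number $r$ of features, the loss in the approximation ratio drops from the $O(\gamma\sqrt{k/r})$ of [9] to $O(\sqrt{\gamma k/r}+\gamma k/r)$.

We use the matrix formulation of [5]. The *indicator matrix* $X\in\mathbb R^{n\times k}$ of a partition of $n$ points into $k$ nonempty clusters has $X_{ij}=1/\sqrt{s_j}$ if point $i$ lies in cluster $j$, whose size is $s_j$, and $X_{ij}=0$ otherwise. Then $XX^T$ is an orthogonal projector of rank $k$, and it replaces each point by the centroid of its cluster.

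**Definition 1** [THE K-MEANS CLUSTERING PROBLEM]
*Let $A\in\mathbb R^{n\times d}$ have points as rows and features as columns, and let $2\le k\le n$. The problem is to minimize*
$$F(X)=\|A-XX^TA\|_F^2$$
*over $n\times k$ indicator matrices. We write $X_{opt}$ for a minimizer and $F_{opt}$ for the minimum. For $k\le K\le n$, we write $F_K$ for the minimum with $K$ clusters, so $F_K\le F_k=F_{opt}$.*

## 2 The feature selection algorithm and the quality-of-clustering results

A selection of at most $r$ features is a vector $w\in\mathbb R^d_{\ge0}$ with at most $r$ nonzero entries. The reduced matrix $\tilde A$ consists of the columns $\sqrt{w_j}A^{(j)}$ with $w_j>0$, where $A^{(j)}$ is the $j$-th column of $A$. We write $\tilde F(X)=\|\tilde A-XX^T\tilde A\|_F^2$.

Algorithm 1 first computes a pilot partition into $K$ clusters, where $K=k$ for the main theorem. Its cost must be at most $\alpha F_K$ for an absolute constant $\alpha$, which can be achieved in deterministic polynomial time [10]. The algorithm then removes features in rounds. Each round discards at least an eighth of the remaining features and reweights the others, while nearly preserving the distances between pilot centroids.

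---

**Input:** $A\in\mathbb R^{n\times d}$, integers $k\le K\le n$, and a budget $r\ge c_2K$, with $c_2$ as in Theorem 2. If $d\le r$, keep all features.

1. Compute a pilot indicator matrix $X_0$ with $K$ clusters and centroids $h_1,\dots,h_K$. Set $H=X_0X_0^TA$ and $R=A-H$.
2. Let $V\in\mathbb R^{d\times k}$ hold the top $k$ right singular vectors of $H$. Set $B=H-HVV^T$, $y_j=\|R^{(j)}\|_2^2$, and
$$G=\frac1{\sqrt3}\begin{pmatrix}V^T/\sqrt k\\ R/\|R\|_F\\ B/\|B\|_F\end{pmatrix},$$
where a block with zero denominator is taken to be zero.
3. Set $w=(1,\dots,1)$.
4. While $w$ has more than $r$ nonzero entries:
   - restrict to the support of $w$, and let $W=\mathrm{diag}(w)$;
   - apply Lemma 2 to the points $W^{1/2}h_a$, the matrix $GW^{1/2}$ and the vector $Wy$, obtaining $x$;
   - replace each $w_j$ by $w_j(1+x_j)$.

**Output:** the matrix $\tilde A$ defined by $w$.

Algorithm 1: Feature selection by repeated partial coloring.

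---

The algorithm runs in polynomial time, with exact real arithmetic and singular value decompositions. It is slower than sampling and it uses a clustering of the full data. Our results concern how few features suffice, and we make no claim about speed.

**Definition 2** [APPROXIMATE PARTITION]
*For $\gamma\ge1$, an indicator matrix $X$ is $\gamma$-approximate for $\tilde A$ if $\tilde F(X)\le\gamma\min_{X'}\tilde F(X')$.*

Our main result is the following.

**Theorem 1** *Let $0<\epsilon\le\beta\le1$. Run Algorithm 1 with $K=k$ and $r=\lceil Ck/(\epsilon\beta)\rceil$, where $C$ is a suitable absolute constant. With probability at least $1-1/(100k)$, for every $\gamma\ge1$, every $X$ that is $\gamma$-approximate for $\tilde A$ satisfies*
$$F(X)\le\big(\beta+(1+\epsilon)\gamma\big)F_{opt}.\tag{1}$$

Taking $\beta=1$ gives the guarantee of [5] with $O(k/\epsilon)$ features. If the clustering algorithm run on $\tilde A$ fails with probability $\delta_\gamma$, the overall success probability is at least $0.99-\delta_\gamma$. Taking $\beta=\epsilon$ recovers the $k$-means bound of [9].

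For a given $\gamma$, Theorem 1 reaches the ratio $\gamma+\beta$ with $O(k\gamma/\beta^2)$ features, where [9] uses $O(k\gamma^2/\beta^2)$. The saving is thus a factor of $\gamma$, for example $\log k$ for the guarantee of $k$-means++ [2]. For constant $\gamma$ the two worst-case bounds have the same order.

Theorem 1 follows from a statement about the costs of all partitions.

**Theorem 2** *There is an absolute constant $c_2\ge1$ such that, for $k\le K\le n$ and $r\ge c_2K$, every output of Algorithm 1 satisfies*
$$|\tilde F(X)-F(X)|\le c_2\frac Kr F(X)+c_2\sqrt{\frac kr F_K\,F(X)}\tag{2}$$
*for all $n\times k$ indicator matrices $X$. Moreover, for each fixed $X$, with probability at least $1-1/(100k)$,*
$$|\tilde F(X)-F(X)|\le c_2\frac KrF(X).\tag{3}$$

Theorem 2 can improve on [9] even when $\gamma=1$. By eqn. (2), for any $K$ between $k$ and $n$,
$$r=O\left(\frac K\epsilon+\frac k{\epsilon^2}\cdot\frac{F_K}{F_k}\right)$$
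features preserve the cost of every partition within a factor $1\pm\epsilon$. For example, $O(k/\epsilon)$ features give a $(1+\epsilon)\gamma$-approximation whenever $F_{2k}\le\epsilon F_k$. If the costs decay as $F_K=O((k/K)^{2/\nu})F_k$ for some $\nu>0$, then $O(k\epsilon^{-2+2/(\nu+2)})$ features do so.

Finally, no selection method improves Theorem 1 by more than a constant factor, whatever its running time.

**Theorem 3** *Let $r\ge k\ge2$ and $\gamma\ge2$. There is a matrix $A$ with $F_{opt}>0$ such that, for every nonzero selection of at most $r$ features, some $X$ that is $\gamma$-approximate for $\tilde A$ satisfies*
$$F(X)\ge\left(\gamma+\frac1{32}\sqrt{\frac{\gamma k}r}\right)F_{opt}.\tag{4}$$

Comparing eqns. (1) and (4) at $\gamma=2\beta/\epsilon$ shows that any budget $r\ge k$ that always suffices for eqn. (1) has $r\ge k/(4608\,\epsilon\beta)$.

## 3 Related work

The algorithm of [5] samples features according to their leverage scores. Its journal version [6] uses an approximate SVD and states the weaker ratio $3+\epsilon$ for $\gamma=1$; we compare with the stronger statement in [5]. Boutsidis and Magdon-Ismail [4] gave deterministic methods whose unsupervised ratio grows with $d/r$. The $O(k/\epsilon^2)$ bound of Cohen et al. [9] is deterministic and rests on the sparsifiers of Batson, Spielman and Srivastava [3]. It covers all rank-$k$ projections, whereas our proof uses the structure of partitions.

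Feature extraction can use fewer dimensions than selection. The ratio $(1+\epsilon)\gamma$ is attained by $\lceil k/\epsilon\rceil$ principal components [9], and by $O(\log(k/\epsilon)/\epsilon^2)$ random projections [14].

### 3.1 Connections with sparsification and discrepancy

Several ideas in our proof come from earlier work. Sparsification by repeated partial coloring is due to Reis and Rothvoss [15]. Confining a coloring to a subspace that avoids the large eigenvalues of a quadratic form is a standard device; see [11, 12]. For graph Laplacians, a fixed quadratic form can be preserved at a cost proportional to $1/\epsilon$. This line of work began with Andoni et al. [1], and reweighted subgraphs with this property were built by Chu et al. [8] and, through discrepancy, by Lau, Wang and Zhou [11]. Those results concern graphs and lose logarithmic factors.

The nets in Lemma 1 are the density nets of Chan, Dinitz and Gupta [7], used much as Thorup and Zwick [17] use pivots and bunches. The split of $A$ into centroids and residuals, and the separate treatment of the resulting cross terms, follow [9].

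The point of our analysis is that three kinds of error behave differently. The error on the centroid part scales with $F(X)$, but it involves only pairwise distances and has relative size $O(K/r)$. The remaining error decays only as $r^{-1/2}$, but it scales with $\sqrt{F(X)}$. The error at $X_{opt}$ is multiplied by $\gamma$, but it concerns one fixed partition, so randomization makes it decay as $1/r$.

## 4 The proof of Theorem 1

We first decompose the differences between centroids and analyze the rounds of Algorithm 1. We then prove Theorem 2 and deduce Theorem 1.

### 4.1 Notation and a partial coloring theorem

We write $\|\cdot\|$ for the Euclidean norm of a vector, $D_x=\mathrm{diag}(x)$, and $\langle M,N\rangle=\mathrm{tr}(MN^T)$. A *difference* of the points $h_1,\dots,h_K$ is a vector $h_a-h_b$.

Let $T$ be a linear map between Euclidean spaces. Its squared singular values sum to $\sum_j\|Te_j\|^2$. Hence every $x$ orthogonal to its top $t$ right singular vectors satisfies
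$$\|Tx\|^2\le\frac{\|x\|^2}t\sum_j\|Te_j\|^2.\tag{5}$$

We use the partial coloring theorem of Lovett and Meka [13] in the deterministic form of Levy, Ramadas and Rothvoss. The statement below is Theorem 1 of [12], started at the origin and applied to the vectors $\pm v_i/\|v_i\|$.

**Fact 1** *There is an absolute constant $c_0$ with the following property. Let $v_1,\dots,v_N\in\mathbb R^p$ be nonzero, and let $\lambda_1,\dots,\lambda_N\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le p/64$. A deterministic polynomial-time algorithm finds $x\in[-1,1]^p$ with at least $p/2$ entries in $\{-1,1\}$ and $|\langle v_i,x\rangle|\le c_0\lambda_i\|v_i\|$ for all $i$.*

In particular, the choice $\lambda_i=0$ imposes an exact linear equation and contributes $1$ to the sum.

### 4.2 A decomposition of the centroid differences

The next lemma splits all differences into levels. Later levels use more vectors but lie in subspaces of smaller dimension.

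**Lemma 1** *Let $h_1,\dots,h_K\in\mathbb R^m$, with $K\ge2$, and let $L=\lceil\log_2K\rceil$. In polynomial time one can find, for $0\le\ell<L$, an orthogonal projector $Q_\ell$ and a set $Z_\ell\subset\mathrm{range}(Q_\ell)$ of vectors of norm at most one, such that:*

1. *$\mathrm{rank}(Q_\ell)\le2K2^{-\ell}$ and $|Z_\ell|\le2K2^\ell$.*
2. *Every difference $u$ can be written as $u=\sum_\ell\sum_{z\in Z_\ell}a_{\ell,z}z$, with $\sum_{z\in Z_\ell}|a_{\ell,z}|\le4\|u\|$ for each $\ell$.*

*Proof:* Fix $0\le\ell<L$. Let $N_\ell(a)$ consist of the indices of the $2^\ell$ points nearest to $h_a$, including $a$ itself. Let $\rho_\ell(a)$ be the largest distance from $h_a$ to these points.

Scan the indices in nondecreasing order of $\rho_\ell$. Add $a$ to a set $I_\ell$ if $N_\ell(a)$ is disjoint from $N_\ell(p)$ for every $p$ already in $I_\ell$. Disjointness gives $|I_\ell|\le K2^{-\ell}$. Every $a$ is either added or shares a neighbor with an index added earlier. So there is $p_\ell(a)\in I_\ell$ with
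$$\|h_a-h_{p_\ell(a)}\|\le2\rho_\ell(a).\tag{6}$$

Let $E_\ell$ be the span of the points indexed by $I_\ell\cup\dots\cup I_{L-1}$, and let $E_L=\{0\}$. These subspaces are nested, and $\dim E_\ell\le2K2^{-\ell}$. Since $I_0$ contains every index, $E_0$ contains every difference. Let $Q_\ell$ project onto $E_\ell\cap E_{\ell+1}^\perp$.

For $1\le\ell<L$, let $\mathcal D_\ell$ consist of the nonzero vectors $h_a-h_b$ with $b\in N_\ell(a)\cup\{p_\ell(a)\}$, normalized to unit length. Let $\mathcal D_L$ consist of all normalized nonzero differences. In both cases $|\mathcal D_\ell|\le K2^\ell$.

We claim that, for $1\le\ell\le L$, each $u=h_a-h_b$ is congruent modulo $E_\ell$ to a combination of vectors in $\mathcal D_\ell$ whose absolute coefficients sum to at most $4\|u\|$. This is immediate if $\ell=L$, if $b\in N_\ell(a)$, or if $a\in N_\ell(b)$. Otherwise $\rho_\ell(a),\rho_\ell(b)\le\|u\|$, and the claim follows from eqn. (6) and
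$$u\equiv(h_a-h_{p_\ell(a)})-(h_b-h_{p_\ell(b)})\pmod{E_\ell}.$$

Set $Z_\ell=Q_\ell\mathcal D_{\ell+1}$. The second statement follows from the claim, because $u=\sum_\ell Q_\ell u$ and $Q_\ell$ annihilates $E_{\ell+1}$. $\diamond$

### 4.3 Preliminary lemmas and sufficient conditions

Lemma 2 describes one round of the algorithm.

**Lemma 2** *There is an absolute constant $c_1$ with the following property. Let $m\ge2048$, let $h_1,\dots,h_K,y\in\mathbb R^m$, and let $G$ have columns $g_1,\dots,g_m$ and $\|G\|_F\le1$. A randomized polynomial-time procedure returns $x\in[-1,1]^m$ with at least $m/8$ entries equal to $-1$, such that:*

1. *$\sum_jx_jy_j=0$ and $\sum_jx_j\|g_j\|^2=0$.*
2. *$|u^TD_xu|\le c_1(K/m)\|u\|^2$ for every difference $u$.*
3. *$\|GD_xG^T\|_F\le c_1/\sqrt m$.*
4. *$\mathbf E\,\langle\Phi,GD_xG^T\rangle^2\le c_1^2\|\Phi\|_F^2/m^2$ for every fixed matrix $\Phi$.*

*The first three statements hold for every outcome.*

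*Proof:* Take $Q_\ell$ and $Z_\ell$ from Lemma 1. For a pair of levels $\ell,\ell'$ we write $s=\ell+\ell'$.

*Light coordinates.* Define the scores
$$\tau_j=\sum_\ell\Big(2^{\ell/2}(Q_\ell)_{jj}+4^{-\ell}\sum_{z\in Z_\ell}z_j^2\Big).$$
By Lemma 1, $\sum_j\tau_j\le2K\sum_{\ell\ge0}(2^{-\ell/2}+2^{-\ell})\le11K$. Put $\eta=44K/m$ and
$$J=\{j:\tau_j\le\eta,\ \|g_j\|^2\le4/m\}.$$
Each condition excludes at most $m/4$ indices, so $|J|\ge m/2$. Our vector $x$ will vanish outside $J$, and we regard it as an element of $\mathbb R^J$.

*A subspace on which the errors are small.* Let $t=\lfloor m/1024\rfloor\ge m/2048$. Consider the linear maps on $\mathbb R^J$ given by
$$T_1x=GD_xG^T,\qquad T_2x=\big(2^{s/8}Q_\ell D_xQ_{\ell'}\big)_{\ell,\ell'},$$
with the Frobenius norm on their ranges. The definition of $J$ gives
$$\sum_{j\in J}\|T_1e_j\|_F^2=\sum_{j\in J}\|g_j\|^4\le\frac{16}m,$$
$$\sum_{j\in J}\|T_2e_j\|_F^2=\sum_{j\in J}\sum_{\ell,\ell'}2^{s/4}(Q_\ell)_{jj}(Q_{\ell'})_{jj}\le m\eta^2\sum_{\ell,\ell'}2^{-s/4}\le40m\eta^2.$$

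Let $U\subseteq\mathbb R^J$ consist of the vectors that satisfy statement 1 and are orthogonal to the top $t$ right singular vectors of both maps. Its codimension is at most $2t+2$. By eqn. (5), every $x\in U$ satisfies
$$\|GD_xG^T\|_F\le\frac{300}m\|x\|,\qquad\|Q_\ell D_xQ_{\ell'}\|_F\le300\,\eta\,2^{-s/8}\|x\|.\tag{7}$$

*The constraints for the differences.* For every pair of levels and every $(z,z')\in Z_\ell\times Z_{\ell'}$, let $v_{z,z'}$ be the orthogonal projection of $(z_jz'_j)_{j\in J}$ onto $U$. For $x\in U$,
$$\langle v_{z,z'},x\rangle=z^TD_xz'=z^TQ_\ell D_xQ_{\ell'}z'.$$
Thus eqn. (7) bounds each of these vectors:
$$\|v_{z,z'}\|\le300\,\eta\,2^{-s/8}.\tag{8}$$
The definition of $J$ bounds them in aggregate:
$$\sum_{(z,z')\in Z_\ell\times Z_{\ell'}}\|v_{z,z'}\|^2\le\sum_{j\in J}\Big(\sum_{z\in Z_\ell}z_j^2\Big)\Big(\sum_{z'\in Z_{\ell'}}z_j'^2\Big)\le m\eta^24^s.\tag{9}$$

Discard the pairs with $v_{z,z'}=0$. For the others, set
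$$\lambda_{z,z'}=\Lambda\eta\,2^{-s/16}/\|v_{z,z'}\|,$$
where $\Lambda\ge300$ is a constant. By eqn. (8), $\lambda_{z,z'}\ge2^{s/16}$. There is an absolute constant $c$ with $e^{-\lambda^2/16}\le c\lambda^{-50}$ for all $\lambda>0$. Therefore
$$e^{-\lambda_{z,z'}^2/16}\le c\,2^{-3s}\lambda_{z,z'}^{-2}=\frac{c\,2^{-3s+s/8}}{\Lambda^2\eta^2}\|v_{z,z'}\|^2.$$
Summing with eqn. (9), and fixing $\Lambda$ to be a large enough absolute constant, we get
$$\sum_{\ell,\ell'}\sum_{z,z'}e^{-\lambda_{z,z'}^2/16}\le\frac{cm}{\Lambda^2}\sum_{\ell,\ell'}2^{-7s/8}\le\frac{5cm}{\Lambda^2}\le t.\tag{10}$$

*Orthogonal colorings.* We construct $x^1,\dots,x^t\in[-1,1]^J$ in turn. To obtain $x^i$, apply Fact 1 to the vectors $v_{z,z'}$ with parameters $\lambda_{z,z'}$, together with the equations $x\in U$ and $x\perp x^1,\dots,x^{i-1}$. By eqn. (10), the sum in Fact 1 is at most
$$t+(2t+2)+(t-1)\le5t\le m/128\le|J|/64,$$
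as required. Each $x^i$ has at least $m/4$ entries in $\{-1,1\}$. After negating it if necessary, at least $m/8$ entries equal $-1$. The procedure returns one of $x^1,\dots,x^t$ uniformly at random.

*Verification.* Statement 1 holds because $x\in U$. Statement 3 follows from eqn. (7) and $\|x\|\le\sqrt m$. Fact 1 gives $|z^TD_xz'|\le c_0\Lambda\eta2^{-s/16}$, so the expansion in Lemma 1 gives
$$|u^TD_xu|\le16\|u\|^2c_0\Lambda\eta\sum_{\ell,\ell'}2^{-s/16}=O(K/m)\|u\|^2.$$
This is statement 2.

For statement 4, eqn. (7) provides $\phi\in U$ with $\|\phi\|\le300\|\Phi\|_F/m$ and $\langle\Phi,GD_xG^T\rangle=\langle\phi,x\rangle$ on $U$. The vectors $x^i$ are orthogonal and have squared norm at most $m$. By Bessel's inequality,
$$\mathbf E\,\langle\phi,x\rangle^2=\frac1t\sum_i\langle\phi,x^i\rangle^2\le\frac mt\|\phi\|^2\le2048\|\phi\|^2.$$
This proves statement 4. $\diamond$

Adding up the rounds gives four conditions. They are all that the rest of the proof needs to know about $w$.

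**Lemma 3** *Let $r\ge\max\{2048,8c_1K\}$, let $w$ be the final weights of Algorithm 1, and put $\Delta=D_w-I$. Then:*

1. *$\mathrm{tr}(R\Delta R^T)=0$.*
2. *$|u^T\Delta u|\le16c_1(K/r)\|u\|^2$ for every difference $u$ of pilot centroids.*
3. *$\|G\Delta G^T\|_F\le16c_1/\sqrt r$.*
4. *$\big(\mathbf E\,\langle\Phi,G\Delta G^T\rangle^2\big)^{1/2}\le8c_1\|\Phi\|_F/r$ for every fixed $\Phi$.*

*Proof:* The weights stay nonnegative. By statement 1 of Lemma 2, no round changes $\sum_jw_jy_j$ or $\sum_jw_j\|g_j\|^2$. The first invariant proves statement 1. The second gives $\|GW^{1/2}\|_F\le1$, so Lemma 2 applies in every round.

Each round multiplies the support size $m$ by at most $7/8$. Hence, for each integer $i\ge0$, at most one round starts with
$$r(8/7)^i<m\le r(8/7)^{i+1}.\tag{11}$$
Summing over the rounds, we get $\sum1/m\le8/r$ and $\sum1/\sqrt m\le16/\sqrt r$.

A round multiplies $u^TD_wu$ by a factor within $1\pm c_1K/m$. The product of these factors differs from $1$ by at most $e^{8c_1K/r}-1\le16c_1K/r$, which proves statement 2. A round adds $(GW^{1/2})D_x(GW^{1/2})^T$ to $GD_wG^T$, so statement 3 follows from the triangle inequality.

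Finally, let $\xi_i$ be the change in $\langle\Phi,GD_wG^T\rangle$ during the round satisfying eqn. (11), or zero if there is no such round. Conditioning on the history before that round gives
$$(\mathbf E\,\xi_i^2)^{1/2}\le c_1(7/8)^i\|\Phi\|_F/r.$$
Statement 4 follows from the triangle inequality in $L_2$. $\diamond$

### 4.4 The proof of eqns. (2) and (3) of Theorem 2

Take $c_2$ large enough for Lemma 3 to apply. Fix $X$, and put $P=XX^T$ and $Y=I-P$. Since $A=H+R$,
$$\tilde F(X)-F(X)=\mathrm{tr}(YA\Delta A^T)=\underbrace{\mathrm{tr}(YH\Delta H^T)}_{\theta_1}+\underbrace{2\,\mathrm{tr}(YH\Delta R^T)+\mathrm{tr}(YR\Delta R^T)}_{\theta_2}.\tag{12}$$

We will use three estimates:
$$\|R\|_F^2\le\alpha F_K\le\alpha F(X),\qquad\|YH\|_F\le(1+\sqrt\alpha)\sqrt{F(X)},\qquad\|B\|_F\le\|YH\|_F.\tag{13}$$
The first is the guarantee of the pilot partition. The second follows from $YH=YA-YR$. The third holds because $HVV^T$ is a best rank-$k$ approximation of $H$, while $PH$ has rank at most $k$.

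We first bound $\theta_1$. Let $H_{(i)}$ denote the $i$-th row of $H$. Expressing the variance of each cluster $\mathcal C$ of $X$ through pairwise differences, one coordinate at a time, gives
$$\theta_1=\sum_{\mathcal C}\frac1{|\mathcal C|}\sum_{\{i,i'\}\subseteq\mathcal C}(H_{(i)}-H_{(i')})\Delta(H_{(i)}-H_{(i')})^T.$$
With $I$ in place of $\Delta$, the same sum equals $\|YH\|_F^2$. Every row of $H$ is a pilot centroid. So statement 2 of Lemma 3 and eqn. (13) give
$$|\theta_1|\le16c_1\frac Kr\|YH\|_F^2=O(K/r)\,F(X).\tag{14}$$

We now bound $\theta_2$. We have $R^TH=A^T(I-X_0X_0^T)X_0X_0^TA=0$. Hence $R^TB=0$, and $\mathrm{tr}(B\Delta R^T)=\mathrm{tr}(\Delta R^TB)=0$. Also $\mathrm{tr}(R\Delta R^T)=0$ by Lemma 3. Substituting $H=HVV^T+B$ therefore gives
$$\theta_2=2\langle YHV,R\Delta V\rangle-2\langle P,B\Delta R^T\rangle-\langle P,R\Delta R^T\rangle.$$

The matrices $R\Delta V$, $B\Delta R^T$ and $R\Delta R^T$ are blocks of $G\Delta G^T$, multiplied by $3\sqrt k\|R\|_F$, $3\|B\|_F\|R\|_F$ and $3\|R\|_F^2$, respectively. Thus $\theta_2=\langle\Phi_X,G\Delta G^T\rangle$ for a matrix $\Phi_X$ that does not depend on $w$. Using $\|P\|_F=\sqrt k$ and eqn. (13),
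$$\|\Phi_X\|_F\le3\sqrt k\,\|R\|_F\big(2\|YH\|_F+2\|B\|_F+\|R\|_F\big)=O\Big(\sqrt{kF_KF(X)}\Big).\tag{15}$$

By the Cauchy–Schwarz inequality and statement 3 of Lemma 3, $|\theta_2|=O(\sqrt{(k/r)F_KF(X)})$ for every $X$ and every outcome. Together with eqns. (12) and (14), this proves eqn. (2).

For a fixed $X$, apply Markov's inequality to $\theta_2^2$ and use statement 4 of Lemma 3. With probability at least $1-1/(100k)$,
$$|\theta_2|\le10\sqrt k\cdot\frac{8c_1\|\Phi_X\|_F}r=O(k/r)\,F(X).$$
The last step uses eqn. (15) and $F_K\le F(X)$. Together with eqn. (14), this proves eqn. (3). $\diamond$

### 4.5 The proof of eqn. (1) of Theorem 1

Set $C=64c_2^2$. With probability at least $1-1/(100k)$, eqn. (3) holds for $X_{opt}$. Assume this event, which does not depend on $\gamma$. If $X$ is $\gamma$-approximate for $\tilde A$, then $\tilde F(X)\le\gamma\tilde F(X_{opt})$. Bounding the left side by eqn. (2) and the right side by eqn. (3), we obtain
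$$\Big(1-\frac{c_2k}r\Big)F(X)-c_2\sqrt{\frac krF_{opt}F(X)}\le\gamma\Big(1+\frac{c_2k}r\Big)F_{opt}.\tag{16}$$

Our choice of $r$ gives $c_2k/r\le\epsilon/64$ and
$$c_2\sqrt{\frac krF_{opt}F(X)}\le\frac18\sqrt{\epsilon F(X)\cdot\beta F_{opt}}\le\frac{\epsilon F(X)+\beta F_{opt}}{16}.$$
Therefore
$$(1-\epsilon/8)F(X)\le\big(\beta/16+(1+\epsilon/8)\gamma\big)F_{opt}.$$
Dividing by $1-\epsilon/8$ proves eqn. (1). $\diamond$

For any $r\ge Ck$, eqn. (16) and $F_{opt}\le F(X)$ imply $F(X)\le2\gamma F_{opt}$. Substituting this into the error terms of eqn. (16) gives the ratio $\gamma+O(\sqrt{\gamma k/r}+\gamma k/r)$ quoted in the introduction. With Theorem 3, the best worst-case ratio is therefore $\gamma+\Theta(\sqrt{\gamma k/r})$ whenever $\gamma\ge2$ and $r\ge C\gamma k$.

## 5 The proof of Theorem 3

We plant $k$ clusters and misassign points whose noise, as seen through the selected features, points toward a wrong center.

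**The dataset.** Put $q=k-1$ and $\sigma=\frac12\sqrt{q/r}\le\frac12$. Let $\mu$ be the positive solution of
$$1+\mu^2/4-\mu\sigma/8=\gamma.\tag{17}$$
Then $\mu^2\ge4(\gamma-1)\ge2\gamma\ge4$. Set $\gamma'=\gamma+\mu\sigma/16$. Since $q\ge k/2$, we have $\gamma'\ge\gamma+\frac1{32}\sqrt{\gamma k/r}$.

There are $q$ disjoint blocks of features $S_1,\dots,S_q$, each of size $b=\lceil256/\sigma^2\rceil$. The $k$ *centers* are $u_0=0$ and $u_a=\mu\mathbf 1_{S_a}$ for $1\le a\le q$. The dataset contains $M$ copies of each center. For each $a\ge1$ it also contains two identical *groups*. Each group consists of the $N=2^b$ points $u_a+\xi$, where $\xi$ has entries $\pm1$ on $S_a$ and vanishes elsewhere.

The integer $M$ will be large in terms of $k$, $r$ and $\gamma$ only. The planted partition, which puts each point with its own center, costs $F^*=2qNb$. There are more than $k$ distinct points, so $0<F_{opt}\le F^*$.

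Fix a selection $w$, scaled so that $\sum_jw_j=1$. Put $W_a=\sum_{j\in S_a}w_j$ and $\|v\|_w^2=\sum_jw_jv_j^2\le\|v\|^2$. The planted partition has weighted cost $2N$. It suffices to find a $\gamma$-approximate $X$ with $F(X)\ge\gamma'F^*$.

**The optimum of the reduced data.** Let $\hat X$ minimize $\tilde F$. If $F(\hat X)\ge\gamma'F^*$, we are done. Otherwise, since each center occurs $M$ times, each center is within distance $\zeta=\sqrt{\gamma'F^*/M}$ of a centroid of $\hat X$. For large $M$ these $k$ centroids are distinct, so every centroid of $\hat X$ is within $\zeta$ of a center.

Since $\mu\ge2$, the point $u_a+\xi$ is at $\|\cdot\|_w$-distance at least $\sqrt{W_a}$ from every center. It therefore contributes at least $\max\{\sqrt{W_a}-\zeta,0\}^2\ge W_a-2\zeta$ to $\tilde F(\hat X)$. Summing over the groups,
$$\tilde F(\hat X)\ge2N(1-2q\zeta).\tag{18}$$

**A misleading partition.** Start from the planted partition. To *split* a group, choose from each pair $\{\xi,-\xi\}$ one member with $\langle w,\xi\rangle\le0$, and move the corresponding $N/2$ points to the cluster of $u_0$. For now, measure costs to the centers rather than to the centroids. Splitting a group on $S_a$ raises the weighted cost by
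$$\frac N2\big(\mu^2W_a-2\mu\,\mathbf E|\langle w,\xi\rangle|\big),\tag{19}$$
where $\xi$ is a uniformly random sign vector on $S_a$.

Call a block *sparse* if it contains at most $2r/q$ selected features. At least half of the blocks are sparse. Khintchine's inequality with the optimal constant [16] states that $\mathbf E|\sum_jv_j\xi_j|\ge\|v\|/\sqrt2$ for independent uniform signs. With the Cauchy–Schwarz inequality, it gives, on a sparse block,
$$\mathbf E|\langle w,\xi\rangle|\ge\frac{W_a}{\sqrt{4r/q}}=\sigma W_a.$$

Let $\mathcal G$ consist of $q$ groups on sparse blocks, and let $\mathcal G'$ consist of the other $q$ groups. The values $W_a$, counted once per group, sum to $2\omega$ over $\mathcal G$ and to $2(1-\omega)$ over $\mathcal G'$, for some $\omega\in[0,1]$. By eqn. (19), splitting all groups of $\mathcal G$ raises the weighted cost by at most $N\omega(\mu^2-2\mu\sigma)$. Splitting all groups of $\mathcal G'$ instead raises it by at most $N(1-\omega)\mu^2$.

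Both bounds are nonnegative. The smaller is at most their geometric mean, which is at most $N(\mu^2-\mu\sigma)/2$. Let $X$ be the corresponding partition. Replacing centers by centroids can only lower its weighted cost, so eqn. (17) gives
$$\tilde F(X)\le2N\big(1+\mu^2/4-\mu\sigma/4\big)=2N(\gamma-\mu\sigma/8).$$
By eqn. (18), $X$ is $\gamma$-approximate for $\tilde A$ once $M$ is large.

**Its cost on the original data.** The average of $|\langle\mathbf 1,\xi\rangle|$ over the moved points of a group equals its average over the whole group, which is at most $\sqrt b$. So each split raises the unweighted cost, measured to the centers, by at least $\frac N2(\mu^2b-2\mu\sqrt b)$. After $q$ splits, this cost is at least
$$F^*\Big(1+\frac{\mu^2}4-\frac\mu{2\sqrt b}\Big)\ge F^*\Big(\gamma+\frac{3\mu\sigma}{32}\Big),$$
by eqn. (17) and $\sqrt b\ge16/\sigma$.

Replacing the center $u$ of a cluster $\mathcal C$ by its centroid lowers the cost by
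$$\frac1{|\mathcal C|}\Big\|\sum_{p\in\mathcal C}(p-u)\Big\|^2\le\frac{(2qN)^2(\mu+1)^2b}M.$$
For large $M$, the total decrease over the $k$ clusters is at most $F^*\mu\sigma/32$. Hence $F(X)\ge\gamma'F^*\ge\gamma'F_{opt}$, which proves eqn. (4). $\diamond$
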